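# Low-Temperature Limits of the Quantum–Classical Separation for Continuous Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the quadratic quantum advantage for sampling $p\propto e^{-\beta E}$ on a torus is lost when a fixed class of smooth potentials is cooled. For bounded trigonometric polynomials of degree $n$ on the circle and $\beta\ge n^{C}$, the quantum query complexity is $\widetilde\Theta(\min\{n,\sqrt n\,\log^{1/4}\beta\})$, against $\widetilde\Theta(n)$ classically. On a fixed $s$-Gevrey ball on the circle, the two complexities are $(\log\beta)^{s/2+1/4+o(1)}$ and $(\log\beta)^{s+o(1)}$. The best speedup there has power $4s/(2s+1)<2$, which is $4/3$ for analytic potentials. In every fixed dimension, the advantage on trigonometric polynomials falls to a constant factor at sufficiently low temperature. The algorithms use value queries. The quantum lower bounds allow arbitrary precision and derivatives of any fixed order.

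## I. Introduction

Global search over a class of smooth functions usually inherits Grover's quadratic speedup. Maximization over Hölder classes is the standard example [Goć06]. For Gibbs sampling on the torus, Olivucci et al. [OSH+26], building on [MR24, LDCL25], proved a separation of the same kind. On a Gevrey class with barrier amplitude $\alpha=e^{\beta(\max E-\min E)}$, classical samplers need $\Omega(\alpha)$ queries, while about $\alpha^{1/2+1/d}$ quantum queries suffice.

Their instances become rougher as $\alpha$ grows, because the Gevrey radius shrinks like $\alpha^{-1/d}$. They also cannot be analytic. We ask whether the quadratic separation extends to a class of potentials that stays fixed as the temperature falls. Such a class has finitely many effective degrees of freedom at each temperature, and a classical sampler can learn them all. One might expect the quantum cost to be the square root of their number.

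This expectation is false. On the circle we determine the complexity up to logarithmic factors. It exceeds the square root by a factor $\log^{1/4}\beta$, until it meets the classical cost. In higher dimensions we show that the speedup on trigonometric polynomials eventually disappears, without determining the rate.

The lower bound comes from degenerate wells. A well of degree $D$ can have about $D$ nested scales that must be resolved one after another. Its innermost scale affects the Gibbs state once $\log\beta\approx D^2$. A potential of degree $n$ holds about $n/D$ such wells, and searching them costs $D\sqrt{n/D}\approx\sqrt n\log^{1/4}\beta$.

The difficulty is that a precise value of an analytic potential depends on every scale of every well, so the locality argument of [OSH+26] is unavailable. We mask this dependence with random coefficients and follow the algorithm in their Fourier space. The Fourier viewpoint comes from quantum polynomial interpolation [CvDHS16, CCH18] and compressed oracles [Zha19]; see [ACF+26, Chi26] for recent lower bounds in high-dimensional convex optimization. Interpolation bounds concern recovering a function, which a sampler need not do. Our additional step is to use Lipschitz extension to turn interpolation inequalities into approximate symmetries of the oracle. We combine these with the adversary method [HLŠ07, LMR+11].

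The matching algorithm searches a tree of intervals. It uses the ideas of quantum backtracking [Mon18], weighted decision trees [BT20] and minimum finding [DH96]. The new ingredients are cheap certificates of local degree and a rule for when to stop subdividing.

Section II states the results. Sections III and IV give the upper and lower bounds, and Section V combines them. The technical lemmas are proved in the appendices.

## II. Statement of the Main Results

**Setting.** Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$ and $L=\log\beta$. For every $E$ in a given class, a sampler must output a point whose law is within total variation distance $1/10$ of $e^{-\beta E}/Z$.

A classical sampler receives exact values of $E$. A quantum sampler chooses a finite set of points and a precision, both arbitrary, and queries $|x,y\rangle\mapsto|x,y\oplus E(x)\rangle$, with $E(x)$ rounded to that precision. Neither is given $Z$. We write $N_{\rm cl}$ and $N_{\rm q}$ for the optimal worst-case query counts. Computation between queries is free. The letters $c,C$ denote positive constants that may change from line to line.

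**Instance classes.** Let $\mathcal T_{n,d}$ consist of the real trigonometric polynomials of degree at most $n$ in each variable with $\|E\|_\infty\le1$. Put $\mathcal T_n=\mathcal T_{n,1}$. For $s\ge1$ and $\rho>0$, the Gevrey ball on the circle is
$$\mathcal G^s(\rho)=\{E:\ \|E^{(j)}\|_\infty\le (j!)^s\rho^{-j}\ \text{ for all }j\ge0\}.$$

**Theorem 1 (Degree and temperature).** There is a constant $C_0$ such that, on $\mathcal T_n$ with $n\ge C_0$ and $\beta\ge n^{C_0}$,
$$c\min\Big\{n,\ \sqrt n\Big(\frac{L}{\log n}\Big)^{1/4}\Big\}\le N_{\rm q}\le\min\big\{2n+1,\ \sqrt n\,L^{1/4}\log^Cn\big\},$$
and $cn/\log n\le N_{\rm cl}\le2n+1$.

In particular, $N_{\rm q}=\Theta(n)$ once $L\ge n^2\log n$.

**Theorem 2 (A fixed Gevrey ball).** Fix $s\ge1$ and $\rho>0$. On $\mathcal G^s(\rho)$, as $\beta\to\infty$ and up to powers of $\log L$,
$$N_{\rm q}=\widetilde\Theta\big(L^{s/2+1/4}\big),\qquad N_{\rm cl}=\widetilde\Theta\big(L^{s}\big).$$

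**Theorem 3 (Every dimension).** Fix $d$ and consider $\mathcal T_{n,d}$, with constants depending on $d$.

1. For $n\ge C$ and $\beta\ge n^C$, we have $cn^d/\log n\le N_{\rm cl}\le(2n+1)^d$ and $N_{\rm q}\le C(nL)^{d/2}$.
2. For each $n\ge3$ there is $\beta_0(n,d)$ such that $N_{\rm q}\ge\frac12(n-1)^d$ for all $\beta\ge\beta_0$.

**Remark.** The quantum lower bounds persist if the oracle also returns all derivatives up to a fixed order, at the loss of a factor depending only on that order and on $d$. They therefore cover the gradient oracle of [OSH+26]. We do not estimate $\beta_0$, and the analogue of Theorem 2 for $d\ge2$ remains open.

## III. Upper Bound for Quantum Gibbs Sampling on the Circle

**Proposition 1.** Under the hypotheses of Theorem 1, $\sqrt nL^{1/4}\log^Cn$ quantum queries suffice, even if the oracle's values have errors of size $\beta^{-2}/2$.

If $L>n^2$, interpolation at $2n+1$ equispaced points proves this. So assume $L\le n^2$ and put
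$$\sigma=\beta^{-2},\qquad a=\frac1{100\beta},\qquad H=\frac{4L}{\beta}.$$
After rounding query points to a fine grid, the input is a finite table that gives any value of $E$ within $\sigma$.

### A. Local certificates and local learning

Let $I$ be an interval with center $x_I$ and half-length $r\le1/n$. A *certificate* for $I$ is a pair $(m,k)$ with $m\ge\sigma$ and $k\ge C_1\log n$, for a large constant $C_1$, such that
$$m\le\max_I|E-E(x_I)|+5\sigma,\qquad |E(z)-E(x_I)|\le me^k\quad(z\in\mathbb C,\ |z-x_I|\le16r).$$
The number $k$ acts as a local degree.

Write $|E'(x)|=A_0\prod_\zeta|e^{ix}-\zeta|$, with at most $2n$ factors, and set
$$\nu(I)=\sum_\zeta\min\{1,\ r/|e^{ix_I}-\zeta|\}.$$
Put $\nu=0$ if $E$ is constant. For $N$ nonoverlapping intervals of equal length, summing a harmonic series for each $\zeta$ gives
$$\sum_I\nu(I)\le Cn\log(2N).\tag{1}$$

**Lemma 1.** With $O(\log^3n)$ classical queries at random points, one can compute a pair $(m,k)$ that, with probability at least $1-n^{-10}$, is a certificate for $I$ with $k\le\Lambda\max\{1,\nu(I)\}$. Here $\Lambda=C\log^2n$.

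To *resolve* a closed interval $I'$ means to find a compact set $X\subset I'$ and a function $\widehat E$ with
$$X\supset\{x\in I':E(x)\le\min\nolimits_{I'}E+H\},\qquad|\widehat E-E|\le a\ \text{ on }X.$$

**Lemma 2.** Given a certificate for $I$ with $k\le n^2$, any closed subinterval of $I$ can be resolved with $O(k\log n)$ classical queries.

Both lemmas are proved in Appendix A.

### B. The end-to-end sampler

We use the following theorem of [LMR+11, Theorem 1.1 and Definition 3.3]. Let $f$ be a function on any set of strings of a given length over a finite alphabet, and let $\Delta_i(z,z')=1[z_i\ne z_i']$. Up to absolute constants, the bounded-error quantum query complexity of $f$ equals
$$\mathrm{Adv}^\pm(f)=\max\{\|\Gamma\|:\|\Gamma\circ\Delta_i\|\le1\text{ for all }i\},$$
where $\Gamma$ is real symmetric and vanishes on pairs with $f(z)=f(z')$. Dually, $\mathrm{Adv}^\pm(f)$ is the least common upper bound on $\sum_i\|u_{z,i}\|^2$ and $\sum_i\|v_{z,i}\|^2$, over vectors satisfying $\sum_{i:z_i\ne z'_i}\langle u_{z,i},v_{z',i}\rangle=1$ whenever $f(z)\ne f(z')$.

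Consider a deterministic query procedure that may split into branches which do not communicate. The *history* of a node lists the branch choices and answers leading to it. Each query has a positive weight, and each leaf may be marked, in both cases as a function of its history.

**Lemma 3.** Suppose that on every promised input the weights sum to at most $W$, and their reciprocals sum to at most $P$ along each branch. Then $O(\sqrt{PW})$ quantum queries decide whether a marked leaf exists. They also return its history if exactly one is promised to exist.

*Proof.* For an input $z$ with a marked leaf, let $u_{z,i}=\sum w_h^{-1/2}|h\rangle$, summed over the nodes $h$ that query $i$ on one marked branch. For any input, let $v_{z,i}=\sum w_h^{1/2}|h\rangle$, summed over all its nodes that query $i$.

If $z'$ has a different output, the chosen branch of $z$ is not a branch of $z'$. Their common query nodes form an initial segment of that branch, and the answers differ at exactly the last of them. The dual constraint therefore holds. Rescale the vectors to balance $P$ and $W$. For the decision problem, use the path vectors on positive inputs and the tree vectors on negative inputs. ∎

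*Proof of Proposition 1.* Let $J$ be a power of two with $\sqrt L\le J<2\sqrt L$. Start with $8n$ equal intervals at depth 1, and bisect to go deeper. At depth $j$ the half-length is at most $2^{-j}/n$. Fix in advance independent sample points for every possible interval. At an interval $I$ of depth $j$, do the following.

1. Apply Lemma 1.
2. Let $k_*$ be the least $k$ obtained at $I$ or an ancestor, and set $w(I)=\min\{J,\max\{1,k_*/\Lambda\}\}$.
3. Let $j_*$ be the largest power of two dividing $j$. If $w(I)\le j_*$, resolve $I$ and stop. Otherwise branch into its two halves.

Every branch stops by depth $J$. If $w(I)<J$, Lemma 2 resolves $I$ with $\widetilde O(w(I))$ queries, where the tilde hides powers of $\log n$. If $w(I)=J$ at a leaf, then $j=J$. By Bernstein's inequality, a Taylor polynomial of degree $O(L/J)=O(J)$ is then accurate to $\sigma$ on $I$. Interpolation at Fekete points (Appendix A.2) resolves $I$ with $O(J)$ queries.

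*Size of the tree.* As long as Lemma 1 succeeds, $w(I)\le\max\{1,\nu(I)\}$, so every interval that splits has $\nu(I)>1$. By (1), each depth has $O(n\log n)$ intervals, and their values $w(I)$ sum to $O(n\log n)$. A union bound, depth by depth, shows that all applications succeed with probability $1-o(1)$.

*Weights.* Give the queries in step 3 weight $w(I)$. Give those in step 1 the value of $w$ at the parent, or $J$ at depth 1. Along a branch $w$ is nonincreasing. Once $w\le2^i$, the branch stops by the next multiple of $2^i$. Hence $P=\widetilde O(1)$. Leaves at depth $j$ have $w^2\le j_*w$, so
$$W=\widetilde O\Big(nJ+n\sum_{j\le J}j_*\Big)=\widetilde O(nJ).$$

*Sampling.* Give each leaf the score $\log\int_Xe^{-\beta\widehat E}+G_I$, where the $G_I$ are independent standard Gumbel variables. The leaf of largest score is distributed in proportion to these integrals, by the Gumbel-max identity [MTM14].

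To find it, give the intervals fresh random labels in $\{1,\dots,n^{10}\}$. Using Lemma 3 and binary search, find the least label among leaves whose score exceeds the current record. With high probability this label is unique, and Lemma 3 returns a uniformly random improving leaf. As in [DH96], $O(\log n)$ rounds reach the maximum with probability at least $0.99$. With error reduction, the cost is $\widetilde O(\sqrt{nJ})$.

Finally, sample from $e^{-\beta\widehat E}$ on that leaf's set $X$. Since $|E'|\le n$, we have $Z\ge 2e^{-\beta\min E-1}/(n\beta)$. The complement of the sets $X$ thus has Gibbs mass $O(n\beta e^{-\beta H})=o(1)$. On their union, the unnormalized density is correct within a factor $e^{\pm1/100}$. The total error is below $1/10$. ∎

## IV. Lower Bound for Quantum Gibbs Sampling

### A. Hiding a parameter from precise queries

A *phase query* is $|x,\lambda\rangle\mapsto e^{i\lambda E(x)}|x,\lambda\rangle$, where $(x,\lambda)$ ranges over a finite set chosen by the algorithm. There is no bound on $\lambda$.

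**Lemma 4.** A $T$-query sampler for a positive multiple $\mathcal C$ of $\mathcal T_{n,d}$ yields a sampler for $\frac12\mathcal C$ with error $1/8$ and $2T$ phase queries. If derivatives of a fixed order are supplied, $O(T)$ phase queries suffice.

*Proof.* Let $\lambda$ range over a long arithmetic progression. Phase estimation then reads $E(x)$ to any prescribed accuracy and confidence with one query. Copy the rounded result and uncompute with a second query. Derivatives are uniform limits of finite differences, so they need a bounded number of such readings.

This simulation can fail only near rounding boundaries. To avoid them, run the sampler on $E+r_0+r_1\cos\sum_jx_j+r_2\sin\sum_jx_j$, with tiny, known, uniformly random $r_i$. The Gibbs state changes negligibly. Each of the finitely many answers now has a bounded density, uniformly in $E$, so the failure probability can be made arbitrarily small. ∎

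Let $\theta$ be uniform on a finite set $\Theta$ with nested partitions $\mathcal I_0=\{\Theta\},\mathcal I_1,\dots,\mathcal I_T$. Independently, draw $u\in\mathbb R^N$ with density $\gamma^2$, where
$$\gamma(u)=\prod_j\cos\big(\tfrac\pi2(u_j-c_j)\big)\,1[|u_j-c_j|\le1],\qquad |c_j|+1\le A.\tag{2}$$
The potential is $\langle u,v_\theta(x)\rangle$, for given vectors $v_\theta(x)\in\mathbb R^N$. For a finitely supported real measure $\mu$, write $v_\theta(\mu)=\int v_\theta\,d\mu$. For each cell $I\in\mathcal I_t$, some $t$-tuples of points are declared *good*. The empty tuple is good for $\Theta$.

**Lemma 5 (Hiding).** Suppose that $\varepsilon$ and $\delta AN^2$ are at most $c/T^2$, for a small absolute constant $c$, and that the following hold.

- **(H1)** If $h$ is good for $I\in\mathcal I_t$, $t<T$, and $x$ is any point, then, conditionally on $\theta\in I$, the tuple $(h,x)$ is good for the next cell with probability at least $1-\varepsilon$.
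- **(H2)** If $\mu$ is supported on the union of two tuples good for $I$, and $\theta,\theta'\in I$, then $\|v_\theta(\mu)-v_{\theta'}(\mu)\|_\infty\le\delta\|v_{\theta'}(\mu)\|_\infty$.

Consider a task whose correct outputs depend only on $\theta$, and in which each output is correct for at most half of each cell of $\mathcal I_T$. Then an algorithm with $T$ phase queries succeeds with probability at most $0.55$.

The proof is in Appendix B.1.

### B. The hard instances: nested wells

Let $D\ge4$ be even and $b=\lceil CD^3\rceil$. Set
$$R_j=b^{8j},\qquad\kappa_j=(R_1\cdots R_j)^{-1},\qquad A=b^4+2,$$
with $\kappa_0=1$. Take $c_j=b^4+1$ for even $j$ and $c_j=0$ for odd $j$. Let $\mathcal F_\pm$ consist of the polynomials
$$g(y)=\sum_{j=0}^{D-1}u_j\kappa_j(y-y_0)^{D-j}\ \pm\ u_D\kappa_D,\qquad y_0\in[0,1],\quad|u_j-c_j|\le1.\tag{3}$$
For odd $j$, the arithmetic–geometric mean inequality gives
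$$\kappa_j|y|^{D-j}\le\tfrac12b^4\big(\kappa_{j-1}y^{D-j+1}+\kappa_{j+1}y^{D-j-1}\big).$$
So members of $\mathcal F_+$ are nonnegative, while members of $\mathcal F_-$ have $g(y_0)\le-\kappa_D$. All satisfy $|g(y)|\le(D+1)A(1+|y|)^D$.

**Lemma 6.** For every finite $Y\subset\mathbb R$ and every $\lambda_0$, there are finite subfamilies $\mathcal F'_\pm\subset\mathcal F_\pm$ and an operator $\Gamma:\mathbb C^{\mathcal F'_+}\to\mathbb C^{\mathcal F'_-}$ of norm one with
$$\big\|[\Gamma,e^{i\lambda g(y)}]\big\|\le C/D\qquad(y\in Y,\ |\lambda|\le\lambda_0).$$
Here $e^{i\lambda g(y)}$ acts diagonally in $g$.

The proof is in Appendix B.2.

### C. Many wells in one analytic potential

Fix $K\ge1$ and $0<\eta\le1$. Let $|x|$ denote the distance to $0$ on the circle, and define
$$S(x)=\sin^2\frac{Kx}2,\qquad F(x)=\frac{S(x)}{K^2\sin^2(x/2)},\qquad\omega(x)=\min\Big\{1,\frac1{K|x|}\Big\},$$
$$e_g(x)=F(x)^D\,\eta^Dg(\sin x/\eta).$$
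Then $e_g$ is a trigonometric polynomial of degree at most $KD$. Also $0\le F\le1$, and $|e_g|\le A_1F^D$ with $A_1=(D+1)A2^D$.

Put $r_l=(D+l)/(2DK)$. For $0\le l<D$, the $l$-th *shell* is $\{r_l<|x|<r_{l+1}\}$. Relative to this shell, $x$ is *near* if $|x|\le r_l$ and *far* if $|x|\ge r_{l+1}$. The *weight* of a finite set is the sum of $\omega$ over it.

**Lemma 7.** Let $X$ be a finite set of weight at most $4D$ that avoids the $l$-th shell, and let $g\in\mathcal F_\pm$. There is a real trigonometric polynomial $G$ with
$$\deg G\le n_0:=CKD,\qquad \|G\|_\infty\le G_0:=e^{CD^2\log(KD)},$$
such that $S^DG=0$ at the near points of $X$ and $S^DG=e_g$ at its far points. The constants do not depend on $\eta$.

The proof is in Appendix B.3.

**Proposition 2.** For $n\ge CKD$ and $0<\tau\le e^{-CD^2\log(KD)}$, distinguishing $E\ge0$ from $\min E\le-\tau$ on $\frac12\mathcal T_n$ with error $1/100$ requires $cD\sqrt K$ phase queries.

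*Proof.* **The instances.** Let $z_i=2\pi i/K$, $N=2n_0+1$ and $B=200\sqrt N$. Put $M_0=200KDBNG_0$ and
$$\mathbf m(x)=M_0S(x)^D\,(1,\cos x,\sin x,\dots,\cos n_0x,\sin n_0x).$$
For $u\in[-1,1]^N$, consider
$$E(x)=\sum_{i=1}^Ke_{g_i}(x-z_i)+M_0NS(x)^D+\langle u,\mathbf m(x)\rangle.$$
Its degree is $O(KD)$, and $|E|\le M:=KA_1+2M_0N$. Choose $\eta^D=2^{-D-1}\kappa_DK^{-2D}/M$.

If every $g_i\in\mathcal F_+$, then $E\ge0$. If $g_i\in\mathcal F_-$, take $x=z_i+\arcsin(\eta y_0)$. There $S(x)\le(K\eta)^2$ and $F(x-z_i)\ge1/2$, while $F(x-z_j)\le S(x)$ for $j\ne i$. Hence
$$E(x)\le-2^{-D}\eta^D\kappa_D+(K\eta)^{2D}M=-2^{-D-1}\eta^D\kappa_D.$$
After division by $2M$, these are valid instances. Rescaling does not affect phase query complexity, so we work with $E$ itself.

Given an algorithm, apply Lemma 6 to its largest $|\lambda|$ and to all values $\sin(x-z_i)/\eta$ at its query points. Keep the $g_i$ and $u$ in quantum registers, with $u$ in the state (2) for $c_j=0$. Fourier transform $u$ to a variable $p$. A query $(x,\lambda)$ then translates $p$ by $\lambda\mathbf m(x)$, and multiplies by $e^{i\lambda e_{g_i}(x-z_i)}$ for each $i$ and by a known phase.

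**An adversary operator for one well.** Move the well to $0$ and fix a shell $l$. The other wells' phases commute with the operator we construct, so we omit them. Call the remaining query operator $O$.

Let $\mathcal M$ be the set of real measures whose support is finite, avoids the shell, and has weight at most $2D$. Put $b_g(\mu)=\int_{\rm far}e_g\,d\mu$. The sine and cosine coefficients of the polynomial $G$ in Lemma 7 are at most $2G_0$. So for $\mu,\mu'\in\mathcal M$,
$$|b_g(\mu-\mu')|\le\delta\|\mathbf m(\mu-\mu')\|_\infty,\qquad\delta=\frac{2NG_0}{M_0}=\frac1{100KDB}.$$
By McShane's extension theorem, there is a $\delta$-Lipschitz function $\varphi_g$ on $(\mathbb R^N,\|\cdot\|_\infty)$ with $\varphi_g(\mathbf m(\mu))=b_g(\mu)$ for $\mu\in\mathcal M$.

Let $\ell(p)$ be the infimum of the weights of supports of measures $\mu$ that avoid the shell and satisfy $\|p-\mathbf m(\mu)\|_\infty<B$. Define
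$$h(p)=(1-\ell(p)/D)_+,\qquad R=e^{i\varphi_g(p)},\qquad\Gamma_l=R(\Gamma\otimes h)R^{-1}.$$

Let $x$ lie outside the shell, and put $p'=p+\lambda\mathbf m(x)$. Then $|h(p')-h(p)|\le\omega(x)/D$. If $h(p)>0$ or $h(p')>0$, then $p$ and $p'$ lie within $B$ of $\mathbf m(\mu)$ and $\mathbf m(\mu+\lambda\delta_x)$ respectively, with both measures in $\mathcal M$. Therefore
$$|\varphi_g(p')-\varphi_g(p)-\lambda e_g(x)1_{\rm far}(x)|\le2\delta B.$$
When multiplied by $h$ on either side, $R^{-1}OR$ thus agrees within $2\delta B$ with the translation times $e^{i\lambda e_g(x)1_{\rm near}(x)}$. Lemma 6 now gives
$$\|[\Gamma_l,O]\|\le\frac{\omega(x)}D+\frac CD1_{\rm near}(x)+4\delta B\le\frac{C\omega(x)}D.$$

Inside the shell the commutator is at most 2, and $\omega(x)=1$. The shells are disjoint, so the average of the $D$ operators $\Gamma_l$ has commutator at most $C\omega(x)/D$ for every $x$. Let $\Gamma^{(i)}$ be this average for the well at $z_i$. Its norm is at most one.

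**Progress.** Choose unit vectors with $\Gamma\phi_+=\phi_-$. Let $\Psi^0$ be the run with all wells initialized to $\phi_+$, and let $\Psi^i$ have $\phi_-$ in position $i$ instead. Track
$$\Pi=\sum_i\operatorname{Re}\langle\Psi^i,\Gamma^{(i)}\Psi^0\rangle.$$

Initially $\mathbb E\,p_j^2=\pi^2/4$, so $\|p\|_\infty<B$ except with probability $10^{-4}$. On this event $h=1$ and $|\varphi_g|\le\delta B$. Thus $\Pi\ge0.9K$ at the start. At the end, correctness gives $\Pi\le0.2K$.

Operations other than queries leave $\Pi$ unchanged. Since $\sum_i\omega(x-z_i)^2\le C$, one query changes it by at most
$$\frac CD\sum_i\|\omega(x-z_i)\Psi^0\|\le\frac{C\sqrt K}D.$$
So $cD\sqrt K$ queries are needed. ∎

## V. The Quantum–Classical Separation at Low Temperature

### A. The classical bounds

Interpolation gives $N_{\rm cl}\le(2n+1)^d$ on $\mathcal T_{n,d}$. The same bound holds for $N_{\rm q}$.

For the lower bound we use a standard adaptive sensing argument (compare [ACD13]). Let $f_j$ be the cardinal polynomials of the equispaced grid with $(2n+1)^d$ nodes, so that $\sum_jf_j(x)^2=1$. Let $G=\sum_j\zeta_jf_j$, with independent standard Gaussian coefficients. A union bound on a finer grid and Bernstein's inequality give $\|G\|_\infty\le\chi:=C\sqrt{\log n}$ with probability $0.99$.

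On that event, $G/(5\chi)$ and $(G-4\chi f_j)/(5\chi)$ belong to the class. The first is at least $-1/5$ everywhere, and the second has minimum at most $-3/5$. For $\beta\ge n^C$, a sample followed by one evaluation distinguishes them with constant advantage.

Let $\mathsf P$ be the projection onto the span of the vectors $(f_j(x))_j$ at the $T+1$ queried points. By the chain rule, the relative entropy between the two transcripts is $8\chi^2\,\mathbb E\,\mathsf P_{jj}$, with the expectation taken under $G$. The sum over $j$ is at most $8\chi^2(T+1)$. By Pinsker's inequality each term is at least a constant. Hence $T\ge cn^d/\log n$.

### B. Proofs of the main theorems

*Proof of Theorem 1.* Only the quantum lower bound remains. Choose an even $D\ge4$ of order $c\min\{n,\sqrt{L/\log n}\}$ and take $K=\lfloor n/(CD)\rfloor$. For small $c$ and large $C_0$, Proposition 2 applies with $\tau=\beta^{-1/2}$.

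If $\min E\le-\tau$, the bound $|E'|\le n$ shows that $\{E\ge-\tau/2\}$ has Gibbs mass at most $Cn\sqrt\beta\,e^{-\sqrt\beta/4}$. A constant number of samples and evaluations therefore solves the decision problem. Lemma 4 gives $N_{\rm q}\ge cD\sqrt K\ge c\sqrt{nD}$. ∎

*Proof of Theorem 2.* Integration by parts bounds the $j$-th Fourier coefficient of $E\in\mathcal G^s(\rho)$ by $Ce^{-c|j|^{1/s}}$. So $E$ is within $\beta^{-3}$ of $\mathcal T_n$ for $n=\lceil CL^s\rceil$. Proposition 1 and equispaced interpolation give the upper bounds.

Conversely, $(n\rho)^j/(j!)^s\le e^{s(n\rho)^{1/s}}$ for all $j$. Bernstein's inequality then gives $\beta^{-1/2}\mathcal T_n\subset\mathcal G^s(\rho)$ for $n=\lfloor cL^s\rfloor$. Apply the lower bounds of Theorem 1 at inverse temperature $\sqrt\beta$. ∎

*Proof of Theorem 3.* For part 1, it remains to prove the quantum upper bound when $L<n$. Partition the torus into $O((n/L)^d)$ cubes of side at most $L/n$. On each cube, a Taylor polynomial of degree $O(L)$ has error $\beta^{-3}$. Fekete interpolation therefore learns $E$ there within $\beta^{-2}$, using $O(L^d)$ queries. Maximize the Gumbel scores of Section III B over the cubes by [DH96], and sample within the winner. The cost is $O((nL)^{d/2})$.

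For part 2, let $v_1,\dots,v_N$ be a basis of the real trigonometric polynomials of degree at most $n$ in each variable whose value and gradient vanish at $0$. Take $v_1=\sum_j(1-\cos x_j)$, and set $v_\theta(x)=(v_k(x-\theta))_k$. In (2), choose $c_1$ large and all other $c_j=0$. Then every potential lies between $v_1(x-\theta)$ and $Cv_1(x-\theta)$. Constants may now depend on $n$ and $d$.

Let $m=\lfloor(n-1)/2\rfloor$ and $T=(2m+1)^d-1$, and fix $\varepsilon,\delta$ as in Lemma 5. Let $\mathcal Q$ be the set of $q\in\mathcal T_{m,d}$ of norm one. We choose thresholds $\gamma_t\le1$ and nested partitions into cubes of side $\ell_t$, starting from the whole torus.

Given $\ell_{t-1}$, compactness of $\mathcal Q$ provides $\gamma_t>0$ with $\operatorname{vol}\{|q|<2\gamma_t\}\le\varepsilon\ell_{t-1}^d$ for all $q\in\mathcal Q$. Then choose $\ell_t\le c\delta\gamma_t^4$, small enough that each $q$ oscillates by at most $\gamma_t$ on a cube. Let $\Theta$ consist of the centers of the $2^d$ half-size subcubes of each final cube.

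Call a $t$-tuple good for a cube if some $q\in\mathcal Q$ vanishes on the tuple and has $|q|\ge\gamma_t$ on the cube. Any $t\le T$ points are zeros of some $q\in\mathcal Q$, so (H1) holds.

For (H2), let $Q$ be the product of the two witnesses. Its degree is at most $n-1$, and $|Q(\theta')|\ge\gamma_t^2$. Given $f$ of degree at most $n$, choose $r=r_0+\sum_jr_j\sin(x_j-\theta_j')$ so that $f-Qr$ has zero value and gradient at $\theta'$. Then $\|r\|_\infty\le C\gamma_t^{-4}\|f\|_\infty$. Since $Q$ vanishes on the support of $\mu$,
$$|\mu(f)|=|\mu(f-Qr)|\le C\gamma_t^{-4}\|f\|_\infty\|v_{\theta'}(\mu)\|_\infty.$$
Taking $f=v_k(\cdot-\theta)-v_k(\cdot-\theta')$, which has norm $O(\ell_t)$, proves (H2).

Rescale the family into $\frac12\mathcal T_{n,d}$. For all large $\beta$, the Gibbs state puts mass at least $0.99$ on the subcube centered at $\theta$. A sample thus identifies $\theta$ with probability above $0.55$. Lemmas 4 and 5 give $2N_{\rm q}\ge(2m+1)^d\ge(n-1)^d$. ∎

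## Appendix A. Proofs for the Upper Bound

Throughout, $f=E-E(x_I)$.

### 1. Proof of Lemma 1

Let $i_0=\lceil\log_2(4L)\rceil=O(\log n)$ and $B_i=[x_I-2^ir,x_I+2^ir]\subset\mathbb R$. For $0\le i\le i_0$, evaluate $f$ at $C\log^2n$ uniform points of $B_i$. Let $m_i$ be $3\sigma$ plus the largest observed modulus. With failure probability below $n^{-11}$, for every $i$ we have $|f|\le m_i$ outside a fraction $c/i_0$ of $B_i$. Set
$$m=m_0,\qquad\chi=1+\max_i2^{-i}\log^+(m_i/m),\qquad k=C\chi\log n.$$
The conditions on $m$ hold because each observed value of $f$ has error at most $2\sigma$.

**The growth bound.** The function $U=\log^+(|f|/m)$ is subharmonic and is at most $2^{i_0}$ on $\mathbb R$. The functions $e^{\pm inz}f(z)$ are bounded in the respective half-planes. So $U(x+iy)$ is at most $n|y|$ plus the Poisson integral of $U|_{\mathbb R}$.

Let $U_i$ be the maximum of $U$ on $|z-x_I|\le R:=2^ir$. Averaging the Poisson bound over discs of radius $R$ gives
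$$U_i\le CnR+C\int_{\mathbb R}\frac{R\,U(x)\,dx}{R^2+(x-x_I)^2}\le C2^i\Big(1+\sum_{l\ge i}2^{-l}\operatorname{avg}_{B_l}U\Big).$$
The average is at most $2^l\chi+(c/i_0)U_l$ for $l\le i_0$, and at most $2^{i_0}$ otherwise. Thus $U_*=\max_{i\le i_0}2^{-i}U_i$ satisfies $U_*\le Ci_0\chi+CcU_*$. For small $c$ we obtain $U_4\le Ci_0\chi\le k$.

**The size of $k$.** Constant $E$ is immediate. Otherwise put $P_0=A_0\prod_\zeta(d_\zeta+r)$, where $d_\zeta=|e^{ix_I}-\zeta|$. On $B_i$ we have $|E'|\le P_0e^{2^i\nu}$, and hence $|f|\le2^irP_0e^{2^i\nu}$.

On $I$, the function $\log\big((d_\zeta+r)/|e^{ix}-\zeta|\big)$ is nonnegative, with mean at most $C\min\{1,r/d_\zeta\}$. For $d_\zeta\ge2r$ this bound holds pointwise, and otherwise it follows by integrating the logarithmic singularity. By Markov's inequality, $|E'|\ge P_1:=P_0e^{-C\nu}$ on three quarters of $I$.

Since $E$ takes each value at most $2n$ times, the part of this set where $|f|\le rP_1/(8n)$ has length at most $r/2$. So $|f|>rP_1/(8n)$ on half of $I$. Except with probability $n^{-11}$, this gives $m\ge\sigma+rP_1/(8n)$. Then $m_i/m\le5+8n2^ie^{(2^i+C)\nu}$, and so $\chi\le C(\nu+\log n)$. ∎

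### 2. Proof of Lemma 2

Fekete points of a compact set maximize the modulus of the Vandermonde determinant, so their Lagrange polynomials are bounded by one on the set. Interpolation at $N$ such points has error at most $(N+1)e_*+N\sigma$, where $e_*$ is the best approximation error in degree less than $N$. If the set has fewer than $N$ points, we query all of them.

Rescale $I$ to $[-1,1]$. By Cauchy's estimate, exact interpolation at $N$ nodes in $I$, with monic node polynomial $W$, has error at most $me^k15^{-N}|W(x)|$.

**Claim.** If $E$ oscillates by at most $\gamma$ on $X\subset I$, then for $N=\lceil Ck\rceil$ the best approximation error on $X$ is at most $e^{-k}(\min\{m,\gamma^2/m\}+\sigma)$.

The Taylor polynomial has error at most $e^{-k}m/10$. This settles the case $m\le10\sigma$ and the first term of the minimum.

Otherwise fix $x_0\in X$ and let $f_0=E-E(x_0)$. Then $|f_0|\le2me^k$ on $|z|\le16$, and $|f_0|\ge m/4$ somewhere on $I$. Jensen's formula about that point gives $O(k)$ zeros $\zeta$ in $|z|<8$. Divide by their Blaschke product and apply Harnack's inequality to obtain
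$$|f_0(x)|\ge me^{-Ck}\prod_\zeta|x-\zeta|\qquad(x\in I).$$
Replacing each $\zeta$ by its nearest point in $I$ can only decrease the product. The resulting monic polynomial $W_0$ has $|W_0|\le e^{Ck}\gamma/m$ on $X$. Taking $W=W_0^2x^{N-2\deg W_0}$, with $N/k$ a large enough constant, proves the claim.

Since $C_1\log n\le k\le n^2$, it follows that $O(k)$ queries approximate $E$ on any such compact $X$ within
$$e(\gamma)=e^{-k/2}\min\{m,\gamma^2/m\}+a/2.$$

Start with the given subinterval $X_0$ and $\gamma_0=\infty$. After finding $\widehat E$ on $X_j$, set
$$X_{j+1}=\{x\in X_j:\widehat E(x)\le\min\nolimits_{X_j}\widehat E+H+2e(\gamma_j)\}.$$
This keeps every point whose energy is within $H$ of the minimum. The oscillation on $X_{j+1}$ is at most
$$\gamma_{j+1}:=H+4e(\gamma_j)\le\max\big\{4H,\ \tfrac12\min\{m,\gamma_j^2/m\}\big\}.$$
As $m\le3$, we reach $\gamma_j\le4H$ within $O(\log L)=O(\log n)$ rounds. Because $H/a=400L\le400n^2$, one more interpolation has error at most $a$. ∎

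## Appendix B. Proofs for the Lower Bound

### 1. Proof of Lemma 5

Keep $u$ in the state $\gamma$ and Fourier transform it. For fixed $\theta$, the joint state is a vector-valued function $\Psi^\theta(p)$ of norm one. The query $O_\theta$ translates its $(x,\lambda)$ component by $\lambda v_\theta(x)$.

Since $|u_j|\le A$, at all times $\|\partial^\alpha\Psi^\theta\|\le A^{|\alpha|}$. For any measurable displacement $e(p)$ with $\|e(p)\|_\infty\le e_0$, possibly depending on $(x,\lambda)$, Taylor expansion gives
$$\|\Psi^\theta(\cdot+e(\cdot))-\Psi^\theta\|\le e^{NAe_0}-1.\tag{4}$$

**Changes of variable.** Fix a reference element $\theta_I$ in each cell $I$. Let $\mathcal K_I$ be the set of vectors $v_{\theta_I}(\mu)$ with $\mu$ supported on a tuple good for $I$. For $\theta\in I$, (H2) shows that
$$v_{\theta_I}(\mu)\longmapsto v_\theta(\mu)-v_{\theta_I}(\mu)$$
is well defined and $\delta$-Lipschitz on $\mathcal K_I$ in the sup norm. Extend it coordinatewise by McShane's theorem and add the identity. This gives a bi-Lipschitz bijection $\Phi_{I,\theta}$ of $\mathbb R^N$, with Jacobian $1+O(N\delta)$, such that
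$$\|\Phi_{I,\theta}(v_{\theta_I}(\mu)+q)-v_\theta(\mu)-q\|_\infty\le\delta\|q\|_\infty.\tag{5}$$
Let $U_{I,\theta}$ be the unitary $\Psi\mapsto\sqrt{\operatorname{Jac}\Phi_{I,\theta}}\;\Psi\circ\Phi_{I,\theta}$. At the root cell, take the identity.

**Induction.** Put $B=200\sqrt N$ and $B_t=(1+\delta)^tB\le2B$. We construct, after $t$ queries, vectors $\psi_I$ for $I\in\mathcal I_t$. Each has norm at most one and vanishes outside the open $B_t$-neighborhood of $\mathcal K_I$. With $I$ the cell of $\theta$, we bound
$$\epsilon_t=\big(\mathbb E_\theta\|U_{I,\theta}\Psi^\theta-\psi_I\|^2\big)^{1/2}.$$
Initially, truncate $\widehat\gamma$ to $\|p\|_\infty<B$. Since $\mathbb E\,p_j^2=\pi^2/4$, this gives $\epsilon_0\le1/100$. The algorithm's own unitaries are applied to the $\psi_I$ as well, and they preserve the error.

For each $p$ in the neighborhood, choose a good tuple $h_p$ and a measure $\mu_p$ on it with $p=v_{\theta_I}(\mu_p)+q$ and $\|q\|_\infty<B_t$. A countable subcover makes this choice measurable.

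For a child $I'$ of $I$, obtain $\psi_{I,I'}$ from $\psi_I$ by deleting the components $(p,x,\lambda)$ for which $(h_p,x)$ is not good for $I'$. By (H1), the mean squared norm deleted is at most $\varepsilon$. With $\theta'=\theta_{I'}$, define
$$\psi_{I'}=O_{\theta'}U_{I,\theta'}^{-1}\psi_{I,I'}.$$
By (5), it has the required support.

For $\theta\in I'$, the new error is $\|W\Psi^\theta-\psi_{I,I'}\|$, where $W=U_{I,\theta'}O_{\theta'}^{-1}U_{I',\theta}O_\theta$. Up to a factor $1+O(N\delta)$, the operator $W$ evaluates $\Psi^\theta$ at
$$\Phi_{I',\theta}\big(\Phi_{I,\theta'}(p)+\lambda v_{\theta'}(x)\big)-\lambda v_\theta(x).$$
On a retained component, two applications of (5) show that this point is $v_\theta(\mu_p)+q+O(\delta B)$. The same is true of $\Phi_{I,\theta}(p)$. After the change of variable $\Phi_{I,\theta}$, (4) shows that $W\Psi^\theta$ and $U_{I,\theta}\Psi^\theta$ differ by $O(NAB\delta)$ in norm on the retained components.

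Both are unit vectors, so their squared distances to $\psi_{I,I'}$ differ by $O(NAB\delta)$. Consequently
$$\epsilon_{t+1}\le\epsilon_t+\sqrt\varepsilon+C\sqrt{NAB\delta},$$
and $\epsilon_T\le1/50$.

The final measurement commutes with $U_{I,\theta}$. Applied to $\psi_I$, it succeeds with probability at most $1/2$ on average over $\theta\in I$. The true success probability is thus at most $(2^{-1/2}+1/50)^2<0.55$. ∎

### 2. Proof of Lemma 6

We apply Lemma 5 with $T=D/2-1$. Put $\ell_t=b^{-16t-6}$, and let $\theta=(y_0,\pm)$ with $y_0\in\ell_T\mathbb Z\cap[0,\ell_0)$. A cell at level $t$ specifies the grid interval of length $\ell_t$ containing $y_0$, and it contains both signs. The vector $v_\theta(y)$ lists the coefficients of the $u_j$ in (3).

Call a tuple good if its $i$-th point is at distance at least $b/R_{2i-1}$ from the interval, for every $i$. Since $b/R_{2t+1}=\ell_t/b$, (H1) holds with $\varepsilon=3/b$.

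For (H2), center the coordinate at the location specified by $\theta'$. Interleave the two tuples as $y_1,\dots,y_M$, where $M=2t<D$. Then $|y_l|\ge b/R_l$. By homogeneity, assume $\|v_{\theta'}(\mu)\|_\infty\le1$. The moments $m_j=\mu(y^{D-j})$ then satisfy $|m_j|\le R_1\cdots R_j$. We claim that
$$|m_j|\le P_j:=\prod_{i=1}^jR_{\min\{i,M\}}\qquad(0\le j\le D).\tag{6}$$

This is known for $j\le M$. The product $\prod_l(1/y-1/y_l)$ vanishes on the support of $\mu$. For $j>M$ it follows that
$$m_j=\sum_{l=1}^M(-1)^{l-1}e_l\,m_{j-l},$$
where $e_l$ is the $l$-th elementary symmetric function of the $1/y_i$. We have
$$|e_l|\le\binom Ml b^{-l}R_M\cdots R_{M-l+1}\le2^{-l}P_j/P_{j-l},$$
so (6) follows by induction.

Moving the center by at most $\ell_t$ changes the $j$-th coordinate of $v_{\theta'}(\mu)$ by at most
$$\kappa_jP_j\sum_{l\ge1}(D\ell_tR_M)^l\le2Db^{-6}.$$
Flipping the sign changes the last coordinate by at most $2\kappa_DP_D\le2b^{-8}$. So (H2) holds with $\delta=2Db^{-6}$. Our choice of $b$ meets the smallness conditions of Lemma 5. Hence $T$ phase queries find the sign with probability at most $0.55$.

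Enlarge $Y$ to contain every possible $y_0$. Round the values on $Y$ to a precision finer than both $\kappa_D/2$ and $1/(D\lambda_0)$. The rounded table determines the sign. Each $g(y)$ has a continuous law, so two phase queries simulate a table query with arbitrarily small average error. Finding the sign from the table thus needs at least $D/4$ quantum queries.

By the adversary theorem, there is a norm-one matrix $\Gamma$ from the positive tables to the negative tables with $\|\Gamma\circ\Delta_y\|\le C/D$. Choose one polynomial for each table. A diagonal unitary that depends only on the rounded value at $y$ has commutator at most $2\|\Gamma\circ\Delta_y\|$ with $\Gamma$. The unitary $e^{i\lambda g(y)}$ is within $1/D$ of one of these. ∎

### 3. Proof of Lemma 7

We use polynomials in $t=t(y)=1-\cos y\in[0,2]$.

**Vanishing at the far points.** For a far point $x$, let $j_x=\lceil\pi/(2|x|)\rceil$. Then $j_x|x|\in[\pi/2,\pi]$ and $j_x\le2\pi K\omega(x)$. Define
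$$q_x(t)=\frac{\cos(j_xy)-\cos(j_xx)}{1-\cos(j_xx)}.$$
This polynomial has degree $j_x$, equals one at $0$, and is bounded by one on $[0,2]$. Its roots are real, and the smallest is $t(x)$. Their reciprocals sum to $-q_x'(0)\le j_x^2$.

Let $Q$ be the product of the $q_x$ over the far points of $X$. Its degree is $O(KD)$, and the reciprocals of its roots sum to $O(K^2D)$.

Let $t_*$ be the midpoint of $t(r_l)$ and $t(r_{l+1})$. Then $t_*\le K^{-2}$, and its distance to either endpoint is at least $c/(DK^2)$. Every root $\zeta$ of $Q$ has $1-t_*/\zeta\ge c/D$. Therefore
$$|Q(z)|\ge\exp\Big(-CDt_*\sum_\zeta\zeta^{-1}\Big)\ge e^{-CD^2}\qquad(|z|\le t_*).$$

**Correcting at the near points.** Let $W(t)=t^D\prod(t-t(x))$, with the product over the near points of $X$. Its degree is at most $5D$. The Hermite interpolant of $1/Q$ at its roots is
$$U(t)=\frac1{2\pi i}\oint_{|z|=t_*}\frac{W(z)-W(t)}{(z-t)\,W(z)\,Q(z)}\,dz.$$
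On the contour, $|W|\ge(c/(DK^2))^{5D}$. Hence $|U|\le e^{CD^2\log(KD)}$ on $[0,2]$.

The polynomial $P=1-QU$ is divisible by $W$. So it vanishes at the near points and is divisible by $t^D$. It equals one at the far points. Taylor's theorem and Markov's polynomial inequality give $\|P/t^D\|_\infty\le(\deg P)^{2D}\|P\|_\infty$ on $[0,2]$. Since $F=2S/(K^2t)$, the function
$$G(y)=\Big(\frac2{K^2}\Big)^D\frac{P(t)}{t^D}\;\eta^Dg(\sin y/\eta)$$
has the stated degree, norm and interpolation properties. ∎
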